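\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the cost of a new sample from a trained generative model:\\ The log-concave case with polynomial lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how far training can reduce the cost of sampling from a strongly log-concave distribution on $\R^d$. A model of unlimited size is trained on $S$ samples and $S$ queries to the density, and then makes $Q$ queries for each new sample. For a Gaussian restricted to an unknown convex set, we show that the optimal number of membership queries after polynomial training is $d^{2-o(1)}$. The quadratic cost per sample of geometric random walks therefore has the optimal exponent. For smooth targets with condition number $\kappa$, we prove $Q+1\gtrsim\min\{\sqrt{\kappa/\ell},\,d/\ell^2\}$ with $\ell=\log(Sd)$, even if each query returns all derivatives of the log-density. Both lower bounds hold in total variation and in Wasserstein-2 distance. Conversely, learning the forward diffusion at an early stopping time divides the condition number by $\ell$, up to logarithmic factors in $d$. For $\kappa=d^a$ with $0<a<1/2$, it follows that $\exp(\kappa^{1\pm o(1)})$ training samples are necessary and sufficient for a subpolynomial cost per sample.
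\end{abstract}

\section{Introduction}

Diffusion-based generative models \cite{Song} divide sampling into two stages. A score function is learned once, and it is then reused for every new sample. The same division is used when the density of the target can be evaluated: a flow or a diffusion is trained first, and evaluations of the density then guide or correct its output \cite{Noe,Vargas}. The hope is that an expensive training stage makes each later sample much cheaper than a run of Markov chain Monte Carlo.

The theory of the second stage supports this hope. With accurate scores, $\widetilde O(\sqrt d)$ score evaluations suffice for essentially any data distribution \cite{Settling}, and for strongly log-concave data the dependence on the condition number is logarithmic \cite{Wainwright,Liu}. These results take the score as given. Bruno et al.\ \cite{Bruno} sought estimates that cover both stages for strongly log-concave data. They obtained them for a Gaussian with unknown mean, and kept an assumption on the score error in the general case.

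This leaves a basic question. \emph{Once training is accounted for, can a trained model sample log-concave data at a lower cost per sample than a classical method?} The known polynomial lower bounds in terms of the condition number \cite{ChewiLB} do not answer it. They use Gaussian targets, which are determined by $d+1$ gradient queries and can then be sampled at no further cost.

We show that, in the worst case, polynomial training saves very little. For a Gaussian restricted to a convex set, each new sample needs $d^{2-o(1)}$ membership queries, and a random walk started from one stored sample already achieves $\widetilde O(d^2)$ (Theorem~\ref{thm:mem}). For smooth targets, each new sample needs $\widetilde\Omega(\min\{\sqrt\kappa,d\})$ queries, whichever derivatives they return (Theorem~\ref{thm:local}). Training on $S$ samples does help, by reducing $\kappa$ to about $\kappa/\log S$ (Theorem~\ref{thm:upper}), and the same ratio appears in the lower bound. The lower bounds cover every architecture, loss and optimizer.

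The hard targets are built from a random polytope with many more facets than the training stage can discover. Each new sample is constrained by a new set of facets, up to about $d$ of them, which the sampler has to find. For the quadratic bound we also show that many of these facets must each be learned to nearly $d$ bits. This step combines martingales with Gaussian hypercontractivity.

\textit{Notation.} Throughout, $d\ge3$, $S\ge1$ and $\ell=\log(Sd)$. We write $\gamma=\cN(0,I_d)$, and $\overline\Phi$ for the tail function of $\cN(0,1)$. The Euclidean norm of a vector or tensor is $|\cdot|$. Total variation and Wasserstein-2 distance are denoted by $\TV$ and $W_2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a tilde hides powers of $\log d$.

\section{Technical Background}

The forward process of a diffusion model with data distribution $\pi$ is the Ornstein--Uhlenbeck process started from $\pi$. Up to scaling, its marginals are $\pi_\sigma=\pi*\cN(0,\sigma^2I_d)$. The model estimates the scores $\nabla\log\pi_\sigma$ and uses them to run the process backwards to a small noise level. The following definition includes all such models, with or without correction steps.

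An \emph{$(S,Q)$-sampler} is a measurable randomized algorithm with two stages.
\begin{itemize}
\item \emph{Training.} It receives $S$ independent samples from $\pi$, makes at most $S$ adaptive queries to an oracle for $\pi$, and stores a state $\Theta$.
\item \emph{Generation.} Given $\Theta$ and fresh randomness, it makes at most $Q$ adaptive queries and returns a point $\widehat X$.
\end{itemize}
Computation and the size of $\Theta$ are unrestricted. In particular, evaluating a learned network is free.

For a fixed target, let $\widehat\pi_\Theta$ be the law of $\widehat X$ given $\Theta$. The sampler is \emph{accurate} on a class of targets if, for every $\pi$ in the class, with probability at least $0.9$ over training,
\begin{equation}\label{eq:accuracy}
\TV(\widehat\pi_\Theta,\pi)\le0.1\qquad\text{or}\qquad W_2(\widehat\pi_\Theta,\pi)\le c_*/\sqrt\ell .
\end{equation}
The absolute constant $c_*$ is fixed in Appendix~\ref{app:hard}. Conditioning on $\Theta$ expresses that the sample is new: returning a stored training point does not satisfy \eqref{eq:accuracy}. Our lower bounds allow either criterion. Our upper bounds meet the first.

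\section{Main Results}

We begin with a class for which we determine the exponent of the dimension exactly.

\subsection{A Motivating Example: Gaussian Data with Unknown Convex Support}

Let $\pi=\gamma(\,\cdot\mid K)$, where $K\subset\R^d$ is an unknown closed convex set containing the unit ball. Every such law is $1$-strongly log-concave. Evaluating its unnormalized density at $x$ amounts to a \emph{membership query}, which reports whether $x\in K$. For this class, Cousins and Vempala \cite{CV} produce a first sample with $\widetilde O(d^3)$ queries and each further sample with $\widetilde O(d^2)$ queries.

\begin{thm}\label{thm:mem}
Every $(S,Q)$-sampler that uses membership queries and is accurate on this class satisfies
\begin{equation}\label{eq:mem}
Q+1\ \ge\ d^2\exp\big(-C\sqrt{\ell\log\ell}\,\big).
\end{equation}
There is an accurate $(1,Q)$-sampler with $Q\le Cd^2\log^2d$. Hence, for $S=d^{O(1)}$, the optimal number of queries per sample is $d^{2\pm o(1)}$.
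\end{thm}

The proof is in Appendix~\ref{app:mem}. The new part is the lower bound. The upper bound adapts known analyses \cite{LST,KVZ} to criterion \eqref{eq:accuracy}.

\begin{remark}
The training stage can estimate the covariance, compute a preconditioner and store exact samples as starting points. Theorem~\ref{thm:mem} therefore applies to every Markov chain that accesses $K$ by membership queries. Even when started in stationarity, such a chain needs $d^{2-o(1)}$ queries in the worst case to forget its starting point. For polynomial $S$, the hard sets are symmetric polytopes with polynomially many facets.
\end{remark}

\subsection{General Case}

\subsubsection{Assumptions for the General Case}

\begin{assumption}\label{as:data}
The target is $\pi\propto e^{-V}$, where $V\in C^\infty(\R^d)$, $\nabla V(0)=0$ and $I_d\preceq\nabla^2V\preceq\kappa I_d$ for a known $\kappa\ge2$.
\end{assumption}

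\begin{assumption}\label{as:oracle}
A query at $x$ returns the restriction of $V$ to the ball of radius $\kappa^{-1/2}$ around $x$.
\end{assumption}

We call such a query \emph{local}. It determines $V(x)$ and every derivative of $V$ at $x$. Thus Assumption~\ref{as:oracle} covers Langevin and Hamiltonian schemes of any order, including those that use Hessians.

\subsubsection{Full Estimates for the General Case}

The next two theorems are proved in Appendix~\ref{app:general}.

\begin{thm}\label{thm:local}
Under Assumptions~\ref{as:data} and~\ref{as:oracle}, every accurate $(S,Q)$-sampler satisfies
\[
Q+1\ \ge\ c\,\min\Big\{\sqrt{\frac{\kappa}{\ell}},\ \frac{d}{\ell^2}\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:data} hold with $\kappa\le d^2$. For every $\nu>0$ there is an accurate $(S,Q)$-sampler with
\[
Q\ \le\ C_\nu\,d^{\nu}\Big(1+\frac{\kappa}{\ell}\Big),
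\]
where $C_\nu$ depends only on $\nu$. It uses only samples during training and only first-order queries during generation.
\end{thm}

Substituting into the two bounds locates the amount of training that removes the polynomial cost of ill conditioning.

\begin{cor}
Fix $0<a<1/2$ and $a'>0$, and let $\kappa=d^a$ and $S=\lceil\exp(d^{a'})\rceil$. If $a'<a$, every accurate sampler has $Q\ge d^{\Omega(1)}$. If $a'\ge a$, there is an accurate sampler with $Q=d^{o(1)}$.
\end{cor}

\begin{remark}
Theorem~\ref{thm:local} applies to the score estimation and sampling stages together. On the class of Assumption~\ref{as:data}, the logarithmic dependence on $\kappa$ obtained from exact smoothed scores cannot be achieved with polynomial training. This remains true if every training point is labelled with all derivatives of the log-density.
\end{remark}

\begin{remark}
We do not close the gap between $\sqrt{\kappa/\ell}$ and $\kappa/\ell$. The proof of Theorem~\ref{thm:upper} reduces generation to one untrained sampling problem with condition number $O(1+\kappa\log^3d/\ell)$. Any untrained sampler with cost $\sqrt\kappa\,d^{o(1)}$ would therefore match the first term in Theorem~\ref{thm:local} up to a factor $d^{o(1)}$. We count samples and queries only, and make no claim about the running time of training.
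\end{remark}

\section{Related Work and Comparison}

\subsection{Query Bounds}

Table~\ref{tab:compare} lists the closest lower bounds. For untrained first-order algorithms, the Gaussian bound of Chewi et al.\ \cite{ChewiLB} is sharper than Theorem~\ref{thm:local} by logarithmic factors. It does not apply after polynomial training or with a Hessian oracle. At constant condition number, the first-order complexity is $d^{o(1)}$ \cite{OpenAI} and superpolylogarithmic \cite{ZS}. Guo et al.\ \cite{Guo} extend the upper bound to $\kappa\,(\kappa d)^{o(1)}$, and we use their result in Theorem~\ref{thm:upper}. Liu \cite{Liu} separates smoothed scores from gradients on Gaussian targets.

For membership queries, Rademacher and Vempala \cite{RV} prove a nearly quadratic lower bound for estimating volume. Their hard bodies are parallelepipeds, which can be learned with polynomially many queries. We know of no earlier superlinear lower bound on the cost of a sample after preprocessing.

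\begin{table}[h]
\centering\small
\caption{Lower bounds on the number of queries. The last two rows take $S=d^{O(1)}$.}\label{tab:compare}
\begin{tabular}{lllll}
\toprule
Task & Oracle & Training allowed & Lower bound & Reference\\
\midrule
Sampling, $d=1$ & second order & no & $\Omega(\log\log\kappa)$ & \cite{Chewi1D}\\
Sampling & first order & no & $\widetilde\Omega(\min\{\sqrt\kappa,d\})$ & \cite{ChewiLB}\\
Sampling, $\kappa=O(1)$ & first order & no & $(\log d)^{\omega(1)}$ & \cite{ZS}\\
Volume & membership & no & $\Omega(d^2/\log d)$ & \cite{RV}\\
Sampling & all orders & yes & $\widetilde\Omega(\min\{\sqrt\kappa,d\})$ & Theorem~\ref{thm:local}\\
Sampling & membership & yes & $d^{2-o(1)}$ & Theorem~\ref{thm:mem}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Learning Bounds and Techniques}

The case $Q=0$ is a learning problem, and convex sets are known to be hard to learn \cite{KOS,GR}. Such results do not bound the number of queries needed to correct an imperfect model. The random polytopes that we use go back to Nazarov \cite{Nazarov}.

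Several tools come from earlier work. Local smoothing of a maximum of linear functions is standard in optimization lower bounds \cite{GN}. Gaussian perturbation of a direction combined with a change of measure comes from PAC-Bayesian margin bounds \cite{LS}. The view of a transcript as a product set in Gaussian space is familiar from communication complexity, see for example \cite{CR}. In the upper bound, we measure score errors under the law of the approximating process, as in \cite{Bruno}, and we bound derivatives of the score by the Appell polynomial argument in \cite{OpenAI}.

\appendix
\section*{Appendix}

\section{The Hard Distributions}\label{app:hard}

\paragraph{Removing the training samples.}
A sample with total variation error $1/(100S)$ can be produced with $(Sd)^C$ queries. This holds for the class of Theorem~\ref{thm:mem} by \cite{CV}, and under Assumption~\ref{as:data} with $\kappa\le d^2$ by \cite{Dal}. We simulate the training samples in this way. From now on, training uses no samples and at most $S'=(Sd)^{C_0}$ queries, and \eqref{eq:accuracy} holds with probability at least $0.89$.

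\paragraph{Parameters.}
Let $h=\sqrt{C_1\ell}$ for a large absolute constant $C_1$, so that $S',d\le e^{h^2/100}$. Set $c_*=1/(64\sqrt{C_1})$, which makes the Wasserstein tolerance in \eqref{eq:accuracy} equal to $1/(64h)$. In the lower bound proofs, $o(1)$ denotes a quantity that tends to zero as $h\to\infty$, uniformly in the other parameters. It can be made as small as needed through the choice of $C_1$. Let
\begin{equation}\label{eq:param}
1\le T\le 2^{-14}d/h^4,\qquad n=\frac{T}{2\overline\Phi(h)},\qquad t=h+\frac1h .
\end{equation}
We use that $2\overline\Phi(y)\le e^{-y^2/2}$ for $y\ge0$, and that the hazard rate $-(\log\overline\Phi)'(y)$ is increasing and lies in $[y,y+1]$ for $y\ge0$. In particular,
\begin{equation}\label{eq:n}
Te^{h^2/2}\le n\le 2hTe^{h^2/2}\le e^{0.52h^2}.
\end{equation}

\paragraph{The targets.}
Let $(u_i)$ be either $n$ independent vectors with law $\gamma$, or a Poisson process with intensity $n\gamma$. Define
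\[
H(x)=\max_i|\ip{u_i}{x}|,\qquad K=\{x:H(x)\le h\sqrt d\},\qquad p_i=2\overline\Phi\big(h\sqrt d/|u_i|\big).
\]
Call the family \emph{regular} if $\max_i|u_i|\le2\sqrt d$ and $\sum_ip_i\le200T$. Call an even convex function $W:\R^d\to[0,\infty]$ \emph{admissible} if
\[
W\le1\ \text{ on }K,\qquad W(x)\ge410T\ \text{ whenever }H(x)\ge\big(h+\tfrac1{4h}\big)\sqrt d .
\]
The hard target is $\pi\propto e^{-W}\gamma$, for an admissible $W$ determined by the family. It is even and $1$-strongly log-concave, so
\begin{equation}\label{eq:subg}
\int e^{\ip vx}\,\pi(\rmd x)\le e^{|v|^2/2},\qquad v\in\R^d .
\end{equation}
On irregular families, the sampler may behave arbitrarily within its query budget.

\begin{lem}\label{lem:output}
Suppose that the sampler is accurate on these targets for all regular families. Let $F$ be a set, determined by the family and the training stage, with $\pi(F)\ge0.99$. With probability at least $3/4$, the family is regular and $\widehat\theta=\widehat X/|\widehat X|$ satisfies
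\begin{equation}\label{eq:success}
H(\widehat\theta)\le t,\qquad|\widehat X|\ge0.9\sqrt d,\qquad\mathrm{dist}(\widehat X,F)\le\frac1{16h}.
\end{equation}
\end{lem}

\begin{proof}
For $u\sim\gamma$, write $|u|=(1+z)\sqrt d$. Gaussian concentration gives $\Prob(\sqrt d\,z>y)\le e^{-y^2/2}$ for $y\ge0$. By the bound on the hazard rate,
\[
\overline\Phi\big(h/(1+z)\big)\le\overline\Phi(h-hz_+)\le e^{2h^2z_+}\,\overline\Phi(h).
\]
Since $2h^2\le\sqrt d/64$, it follows that $\E\sum_ip_i\le2T$. Also $ne^{-d/2}=o(1)$. Hence the family is regular with probability at least $0.98$.

Fix a regular family. Then $p_i\le1/2$, and \v{S}id\'ak's inequality for symmetric slabs \cite{Sidak} gives $\gamma(K)\ge\prod_i(1-p_i)\ge e^{-400T}$. Thus $\rmd\pi/\rmd\gamma\le e^{401T-W}$. Let
\[
G=\big\{x:\ |x|\ge\sqrt d-30\sqrt T,\ \ H(x)\le\big(h+\tfrac1{4h}\big)\sqrt d\,\big\}.
\]
We have $\gamma(|x|<\sqrt d-30\sqrt T)\le e^{-420T}$, so admissibility gives $\pi(G^c)\le e^{-19T}+e^{-9T}\le0.01$.

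If \eqref{eq:accuracy} holds, then $\widehat X$ is within distance $1/(16h)$ of $G\cap F$ with conditional probability at least $0.88$. In the Wasserstein case this follows from Markov's inequality for an optimal coupling. Any such point satisfies
\[
|\widehat X|\ge\sqrt d-31\sqrt T\ge\big(1-\tfrac1{4h^2}\big)\sqrt d,\qquad H(\widehat X)\le\big(h+\tfrac3{8h}\big)\sqrt d,
\]
which implies \eqref{eq:success}. Finally, $0.98\cdot0.89\cdot0.88>3/4$.
\end{proof}

\section{Proofs of the Results for Gaussian Data with Unknown Convex Support}\label{app:mem}

\subsection{Preliminary Estimates}

We may assume $d\ge e^{14h\sqrt{\log h}}$, since otherwise the right side of \eqref{eq:mem} is at most one for a suitable $C$. Choose $T\in[2^{-15}d/h^4,\,2^{-14}d/h^4]$ so that $n$ is an integer, and let $u_1,\dots,u_n$ be independent with law $\gamma$. Take $W=0$ on $K$ and $W=\infty$ elsewhere. For a regular family, $K$ contains the unit ball. Set
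\begin{gather*}
\Delta=4\sqrt{\log h},\qquad b=t+\Delta,\qquad b'=t+2\Delta,\qquad L=e^{bb'-b^2/2}=h^{-8}e^{b'^2/2},\\
R=n/L,\qquad k=R/h^5,\qquad \omega=1/(6kh^2).
\end{gather*}
Then $b'\le1.01h$, and \eqref{eq:n} gives
\begin{equation}\label{eq:R}
d\,e^{-13h\sqrt{\log h}}\le R\le d,\qquad k\ge2h^2 .
\end{equation}
For a bounded function $f\ge0$ and $Z\sim\gamma$, define
\[
m(f,v)=\E f(v+Z)=\int f(u)\,e^{\ip uv-|v|^2/2}\,\gamma(\rmd u),\qquad \widetilde m(f,a)=\E f\big(a+\sqrt{1-\omega}\,Z\big).
\]
Let $\rho_v=\cN(v,\omega I_d)$. Then
\begin{equation}\label{eq:average}
\int\widetilde m(f,a)\,\rho_v(\rmd a)=m(f,v).
\end{equation}

The first lemma shows that the noisy point $a\sim\rho_v$ can stand in for $v$, provided that $f$ is not too concentrated.

\begin{lem}\label{lem:sketch}
Let $0\le f\le e^{3k}$ and $a\sim\rho_v$.
\begin{enumerate}
\item[(i)] If $m(f,v)\le L$, then $\Prob(\widetilde m(f,a)\ge e^2L)\le e^{-2h^2}$.
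\item[(ii)] If $m(f,v)\ge1$, then $\Prob(\widetilde m(f,a)\ge m(f,v)/2)\ge1/30$.
\end{enumerate}
\end{lem}

The second lemma makes an estimate uniform in $v$ at a cost of $o(R)$. A union bound over directions would cost at least $d$, which is too much.

\begin{lem}\label{lem:pac}
Let $\Gamma(a)$ be a bounded, jointly measurable random function with $\E e^{\Gamma(a)}\le1$ for every $a\in\R^d$. With probability at least $1-e^{-h}$,
\[
\int\Gamma\,\rmd\rho_v\le18R/h\qquad\text{for all }|v|\le2h .
\]
\end{lem}

\begin{lem}\label{lem:net}
Let $g(y)=\exp(b\min\{y,t\}-b^2/2)$ and $\Xi=\sup_{|\theta|=1}\sum_ig(\ip{u_i}\theta)$. Then $\E\,\Xi\le Cn/h^2$.
\end{lem}

The three lemmas are proved in Appendix~\ref{app:memprelim}.

\subsection{Proof of the Main Result in the Motivating Example}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mem}]
By \eqref{eq:R}, it suffices to rule out an accurate sampler with
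\begin{equation}\label{eq:contra}
Q+1\le R^2/h^8 .
\end{equation}
Append to the generation stage one query at $(h\sqrt d/t)\widehat\theta$. Its answer is positive exactly when $H(\widehat\theta)\le t$. We regard the internal randomness of the sampler as known from the start.

\paragraph{The conditional laws of the facets.}
Answer a query $x$ by testing the inequalities $|\ip{u_i}x|\le h\sqrt d$ in the order $i=1,2,\dots$, stopping at the first failure. Given all test results so far, the $u_i$ are independent with laws $\gamma(\,\cdot\mid A_i)$, where $A_i$ is the set of vectors consistent with the tests of index $i$. There are at most $n(S'+Q+1)\le e^{h^2}$ tests in total.

We break each test into fair coin steps. Suppose that it succeeds with conditional probability $p$. Using extra randomness, draw $\zeta$ uniformly from $[0,p)$ if it succeeds and from $[p,1]$ if it fails. Then $\zeta$ is conditionally uniform on $[0,1]$. Reveal its binary digits until they determine the result. Each digit does so with probability at least $1/2$.

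Let $f_i$ be the current conditional density of $u_i$ with respect to $\gamma$. Initially $f_i=1$, and between tests $f_i=\mathbf 1_{A_i}/\gamma(A_i)$. The coin steps have the following property.
\begin{quote}
(P) At each step at most one $f_i$ changes. Its two possible new values are nonnegative, are equally likely, and average to the old value. In particular, $f_i$ at most doubles.
\end{quote}

At the end of a test, \emph{retire} index $i$ if $\gamma(A_i)<e^{-k}$ during training, or if $\gamma(A_i)<e^{-2k}$ during generation. From then on we keep $f_i$ fixed, although $A_i$ may continue to shrink. This preserves (P). Let $I_0$ and $I_1$ be the sets of indices retired in the two stages, and let $f_i^*$ be the final value of $f_i$.

With probability $1-o(1)$, every test uses at most $2h^2$ digits. By \eqref{eq:R}, on this event
\begin{equation}\label{eq:light}
\text{there are at most $2h^2e^{h^2}$ steps, and $f_i\le e^{3k}$ for all $i$ at all times.}
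\end{equation}

\paragraph{Upper bound on the number of retired indices.}
A stage with at most $N$ queries has at most $(n+1)^N$ possible sequences of test results. With probability at least $1-e^{-h}$, the sequence that occurs has conditional probability at least $e^{-h}(n+1)^{-N}$. This conditional probability equals $\prod_i\gamma(A_i^{\rm after})/\gamma(A_i^{\rm before})$, and each index retired in the stage contributes a factor below $e^{-k}$. Hence at most $(Nh^2+h)/k$ indices are retired in that stage. Using \eqref{eq:contra}, with probability $1-o(1)$,
\begin{equation}\label{eq:retired}
|I_0|\le e^{0.02h^2},\qquad|I_1|=o(R).
\end{equation}

\paragraph{Upper bound on the number of indices that favour a direction.}
For a unit vector $\theta$, let $B(\theta)$ be the set of $i$ such that $m(f_i,b\theta)\ge L$ at some time. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:B}
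\sup_{|\theta|=1}|B(\theta)|=o(R).
\end{equation}
Put $D=e^{b'^2/2}/2=h^8L/2$. For fixed $a$, let $N(a)$ be the number of $i$ for which $\widetilde m(f_i,a)$ ever reaches $D$. Stop each process $\widetilde m(f_i,a)$ when it first reaches $D$. By (P), the product $\prod_i(1+2\widetilde m(f_i,a)/D)$ of the stopped factors is a bounded martingale. It starts below $e^{2n/D}$ and ends above $e^{N(a)}$. Apply Lemma~\ref{lem:pac} to $\Gamma=N-2n/D$. With probability $1-o(1)$, for all $\theta$,
\begin{equation}\label{eq:N}
\int N\,\rmd\rho_{b'\theta}\le4R/h^8+18R/h .
\end{equation}
If $m(f_i,b\theta)\ge L$, then $\int e^{b\ip u\theta}f_i\,\rmd\gamma\ge e^{bb'}$. Since $f_i\gamma$ is a probability measure and $b'>b$, Jensen's inequality gives $m(f_i,b'\theta)\ge e^{b'^2/2}=2D$. By \eqref{eq:light} and Lemma~\ref{lem:sketch}(ii), each $i\in B(\theta)$ contributes at least $1/30$ to the left side of \eqref{eq:N}. This proves \eqref{eq:B}.

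\paragraph{Lower bound on the final mass in every direction.}
Now stop each process $\widetilde m(f_i,a)$ when it first reaches $e^2L$, and let $M_i(a)$ be its final value. By (P), the stopped processes take values in $[0,15L]$, and the product of the stopped factors $1-\widetilde m(f_i,a)/(30L)$ is a bounded martingale. Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$,
\[
\E\exp\Big(\frac{n-2\sum_iM_i(a)}{30L}\Big)\le1 .
\]
Lemma~\ref{lem:pac} and $LR=n$ show that, with probability $1-o(1)$, for all $\theta$,
\begin{equation}\label{eq:lowmass}
\sum_i\int M_i\,\rmd\rho_{b\theta}\ge n/2-o(n).
\end{equation}
The indices in $B(\theta)\cup I_1$ contribute at most $15L\cdot o(R)=o(n)$ to this sum. For any other index, $M_i(a)=\widetilde m(f_i^*,a)$ unless its process reaches $e^2L$. By \eqref{eq:light} and Lemma~\ref{lem:sketch}(i), the $\rho_{b\theta}$-probabilities of this exception, summed over $i\notin B(\theta)$, total at most $2h^2e^{h^2}e^{-2h^2}\le1$. The exceptions therefore contribute at most $15L=o(n)$. Using \eqref{eq:average}, we conclude that, with probability $1-o(1)$,
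\begin{equation}\label{eq:allmass}
\sum_{i\notin I_1}m(f_i^*,b\theta)\ge n/2-o(n)\qquad\text{for every unit vector }\theta .
\end{equation}

\paragraph{Upper bound on the final mass in the output direction.}
First consider the indices that are never retired. For these, $f_i^*$ is the conditional density of $u_i$ given the final information $\mathcal F$. If $H(\widehat\theta)\le t$, the appended query ensures that $\ip u{\widehat\theta}\le t$ on every $A_i$. In that case,
\begin{equation}\label{eq:never}
\sum_{i\notin I_0\cup I_1}m(f_i^*,b\widehat\theta)=\sum_{i\notin I_0\cup I_1}\E\big[g(\ip{u_i}{\widehat\theta})\mid\mathcal F\big]\le\E[\Xi\mid\mathcal F].
\end{equation}
By Lemma~\ref{lem:net} and Markov's inequality, the right side is at most $n/h$ with probability $1-o(1)$.

Next consider $I_0$. The function
\[
\Psi(x)=\sum_{i\in I_0}\int_{|u|\le1.1\sqrt d}f_i^*(u)\exp\Big(\frac{b|\ip ux|}{0.9\sqrt d}-\frac{b^2}2\Big)\gamma(\rmd u)
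\]
is determined by the training stage. By \eqref{eq:subg}, $\int\Psi\,\rmd\pi\le2|I_0|e^{b^2/4}$. Hence $F=\{\Psi\le|I_0|e^{0.3h^2}\}$ has $\pi(F)\ge0.99$, and we apply Lemma~\ref{lem:output} with this set.

On the event \eqref{eq:success}, the region $|u|\le1.1\sqrt d$ contributes at most $|I_0|e^{0.3h^2+1}$ to $\sum_{i\in I_0}m(f_i^*,b\widehat\theta)$. By \eqref{eq:light}, its complement contributes at most
\[
|I_0|\,e^{3k}\,\Prob\big(|Z|>1.1\sqrt d-b\big)\le|I_0|,
\]
because $k=o(d)$ and $b=o(\sqrt d)$. By \eqref{eq:retired} and $n\ge e^{h^2/2}$,
\begin{equation}\label{eq:trained}
\sum_{i\in I_0}m(f_i^*,b\widehat\theta)=o(n).
\end{equation}

\paragraph{Conclusion.}
With probability at least $3/4-o(1)$, the estimates \eqref{eq:never} and \eqref{eq:trained} give $\sum_{i\notin I_1}m(f_i^*,b\widehat\theta)=o(n)$. This contradicts \eqref{eq:allmass}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mem}]
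For bounded $d$, rejection sampling from $\gamma$ suffices. Let $d$ be large and $\tau^2=1/(20d^2\log d)$. Starting from the training sample $x_0$, perform $J=\lceil5\tau^{-2}\log d\rceil+1$ sweeps of the Gibbs sampler
\[
z\sim\cN\big((1-\tau^2)x,\ \tau^2(1-\tau^2)I_d\big),\qquad x\sim\cN(z,\tau^2I_d)\text{ conditioned on }K .
\]
This chain preserves $\pi$. Implement the second step by rejection, and abort if more than $10^4J$ queries would be needed in total.

By the Talagrand and log-Sobolev inequalities, the conditional laws of $x$ given $z$ and given $z'$ are within $|z-z'|$ in $W_2$. Each sweep therefore contracts $W_2$ by a factor $1-\tau^2$. Moreover, a $W_2$ error $\delta$ before a sweep becomes a total variation error of at most $\delta/\tau$ after it. We have $\E|x_0|^2\le d$, so $|x_0|\le d$ with probability at least $1-1/d$. From such a point, the chain without aborts ends within total variation $2d^{-4}/\tau\le0.05$ of $\pi$.

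It remains to bound the probability of aborting. Averaged over $x_0$, each $z$ has law $q(z)\gamma'(\rmd z)/\gamma(K)$, where $\gamma'=\cN(0,(1-\tau^2)I_d)$ and $q(z)$ is the acceptance probability. By convexity, $q(z)\le\exp(-\mathrm{dist}(z,K)^2/2\tau^2)$. Since $K$ contains the unit ball,
\[
\gamma'\big(\mathrm{dist}(z,K)\le r\big)\le\gamma'\big((1+r)K\big)\le2e^{rd}\gamma(K).
\]
Thus $\Prob(\mathrm{dist}(z,K)>1/d)\le\sum_{j\ge1}2e^{j+1}d^{-10j^2}\le Cd^{-10}$, and $\E[q(z)^{-1};\,\mathrm{dist}(z,K)\le1/d]\le2e$. The probability of aborting is at most $2e/10^4+CJd^{-10}\le10^{-3}$. With probability at least $0.98$ over $x_0$, its conditional value is at most $0.05$.
\end{proof}

\subsection{Proof of the Preliminary Results}\label{app:memprelim}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Write $a=v+\sqrt\omega\,\xi$ with $\xi\sim\gamma$. As a function of $\xi$, $\widetilde m(f,a)$ is the Ornstein--Uhlenbeck operator with correlation $\sqrt\omega$ applied to $f(v+\cdot)$. Let $p=2h^2$ and $q=1+\omega(p-1)$, so that $3k(q-1)\le1$. Hypercontractivity \cite{Nelson} gives
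\[
\|\widetilde m(f,a)\|_p\le\|f(v+Z)\|_q\le\big(e^{3k(q-1)}m(f,v)\big)^{1/q}\le e\max\{m(f,v),1\}.
\]
Markov's inequality gives (i). The Paley--Zygmund inequality and \eqref{eq:average} give (ii), since $4e^2<30$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pac}]
By Fubini's theorem and Markov's inequality, $\int e^\Gamma\rmd\rho_0\le e^h$ with probability at least $1-e^{-h}$. On this event, the Donsker--Varadhan inequality gives, for all $|v|\le2h$,
\[
\int\Gamma\,\rmd\rho_v\le\mathrm{KL}(\rho_v\,\|\,\rho_0)+h=\frac{|v|^2}{2\omega}+h\le\frac{3h^2}{\omega}=\frac{18R}h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By \eqref{eq:n} and the choice of $T$, the maximum of $g$ is $g(t)=h^{-8}e^{t^2/2}\le Cn/(dh^4)$. For a unit vector $\theta$,
\[
\E g(\ip{u_i}\theta)=\overline\Phi(\Delta)+g(t)\overline\Phi(t)\le h^{-8}.
\]
Since $e^x\le1+2x$ on $[0,1]$, we get $\E\exp\big(\sum_ig(\ip{u_i}\theta)/g(t)\big)\le\exp\big(2nh^{-8}/g(t)\big)$.

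Take a net of the sphere with mesh $1/(2b\sqrt d)$ and at most $e^{dh^2}$ points. By Jensen's inequality, the expected maximum of $\sum_ig(\ip{u_i}\theta)$ over the net is at most $2nh^{-8}+dh^2g(t)\le Cn/h^2$. The function $\log g$ is $b$-Lipschitz. Moving to the nearest net point therefore changes each term with $|u_i|\le2\sqrt d$ by a factor of at most $e$. The other terms contribute at most $g(t)ne^{-d/2}\le g(t)$ in expectation.
\end{proof}

\section{Proofs of the Results in the General Case}\label{app:general}

\subsection{Preliminary Estimates for the General Case}

The first lemma smooths the polytope of Appendix~\ref{app:hard} in such a way that a local query sees only the facets that are nearly maximal.

\begin{lem}\label{lem:smooth}
Suppose $4000Th\le\sqrt\kappa$, and let $\varepsilon=1/(Th^2)$. For every regular family there is an admissible $W$ such that $V=|x|^2/2+W$ satisfies Assumption~\ref{as:data}. The answer to a local query at $x\ne0$ is determined by the vectors $u_i$ with $|\ip{u_i}x|\ge(1-\varepsilon)H(x)$. The answer at $0$ does not depend on the family.
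\end{lem}

The second lemma bounds the metric entropy of the marginals of the forward process.

\begin{lem}\label{lem:cover}
Let $d$ be large and $1/d\le\sigma\le1$. There is a finite set $\mathcal C$ of probability densities with
\[
\log|\mathcal C|\le\exp\big(C\sigma^{-2}\log^3d\big)
\]
such that, for every $\pi$ satisfying Assumption~\ref{as:data}, some member of $\mathcal C$ is within total variation $3d^{-2}$ of $\pi_{\sqrt2\sigma}$.
\end{lem}

\subsection{Proof of the Main Results for the General Case}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume $\kappa\le d^2$. Indeed, replacing a larger $\kappa$ by $d^2$ shrinks the class, strengthens the oracle and leaves the claimed bound unchanged. Let
\[
T=\min\big\{\sqrt\kappa/(4000h),\ 2^{-14}d/h^4\big\}.
\]
We prove $Q+1\ge T/104$, for which we may assume $T\ge1$. Let $(u_i)$ be a Poisson process with intensity $\mu=n\gamma$, and take $W$ from Lemma~\ref{lem:smooth}.

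\paragraph{The explored set.}
By Lemma~\ref{lem:smooth}, we may strengthen the oracle as follows. A query is a unit vector $\theta$. It \emph{explores} the set $\{u:|\ip u\theta|\ge(1-\varepsilon)H(\theta)\}$ and returns all points of the process in that set.

Given the history, the process outside the explored set is Poisson with intensity $\mu$. This follows by induction over the queries. Reveal the unexplored points in decreasing order of $|\ip u\theta|$. The level $(1-\varepsilon)H(\theta)$ is a stopping time for this marked Poisson process, so the strong Markov property applies.

Let $\widehat C=\{u:|\ip u{\widehat\theta}|>t\}$. The bounds on the hazard rate give $T/4\le\mu(\widehat C)\le T$. The condition $H(\widehat\theta)\le t$ says that $\widehat C$ contains no point of the process. Hence, if $U$ is the final explored set,
\begin{equation}\label{eq:void}
\Prob\big(H(\widehat\theta)\le t,\ \ \mu(\widehat C\setminus U)\ge3\big)\le e^{-3}.
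\end{equation}

\paragraph{Upper bound on the part of $\widehat C$ explored during training.}
For a fixed unit vector $\theta$, we have $\Prob(H(\theta)<0.95h)=\exp(-2n\overline\Phi(0.95h))$, and
\[
2n\overline\Phi(0.95h)\ge e^{0.04h^2}\ge d^4 .
\]
Take a union bound over a net of mesh $d^{-1/2}$ and size at most $(3\sqrt d)^d$. With probability $1-o(1)$, we obtain $(1-\varepsilon)H(\theta)\ge0.9h$ for all $\theta$.

Let $F$ be the set of $x$ with $|\ip x\theta|\le\sqrt d/4$ for every training query $\theta$. By \eqref{eq:subg}, $\pi(F^c)\le2S'e^{-d/32}\le0.01$. Apply Lemma~\ref{lem:output} with this set. On the event \eqref{eq:success}, each training query satisfies $|\ip\theta{\widehat\theta}|\le1/2$, and so $|\widehat\theta\pm\theta|^2\le3$.

A vector $u\in\widehat C$ explored by this query has $|\ip u{\widehat\theta\pm\theta}|\ge1.9h$ for one choice of sign. By \eqref{eq:n}, the part of $\widehat C$ explored during training has $\mu$-mass at most
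\[
2S'n\,e^{-(1.9h)^2/6}\le1 .
\]

\paragraph{Upper bound on the part of $\widehat C$ explored during generation.}
The set newly explored by a query $\theta$ has two parts. The first is the previously unexplored part of $\{|\ip u\theta|>H(\theta)\}$. Given the history, its $\mu$-mass is stochastically dominated by an exponential variable of mean one. With probability at least $0.9$, these masses sum to at most $10Q$.

The second part lies in the set $\{(1-\varepsilon)H(\theta)\le|\ip u\theta|\le H(\theta)\}$. We claim that this set meets $\widehat C$ in $\mu$-mass at most $16$, for every value of $\widehat\theta$. If $H(\theta)>4h$, its total mass is at most $2n\overline\Phi(2h)\le1$. Otherwise it confines $\ip u\theta$ to two intervals of total length at most $8\varepsilon h$. Under $\gamma(\,\cdot\mid\widehat C)$, write
\[
\ip u\theta=rY+\sqrt{1-r^2}\,Y',\qquad r=\ip\theta{\widehat\theta}.
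\]
Here $Y$ has density at most $(t+1)/2$, and $Y'$ is an independent standard normal variable. Using $Y$ if $|r|\ge1/2$ and $Y'$ otherwise, we see that $\ip u\theta$ has density at most $2h$. The mass is therefore at most $T\cdot2h\cdot8\varepsilon h=16$.

\paragraph{Conclusion.}
With probability at least $3/4-0.1-o(1)$, we have both $H(\widehat\theta)\le t$ and $\mu(\widehat C\setminus U)\ge T/4-1-26Q$. By \eqref{eq:void}, $T/4-1-26Q<3$, and hence $Q+1\ge T/104$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the following result of \cite{Guo}. Suppose that $\nabla U$ is $\beta$-Lipschitz and that $e^{-U}$ satisfies a log-Sobolev inequality with constant $\alpha$. Put $\kappa'=\beta/\alpha$. Then, for each $\nu'>0$, a sample within total variation $\delta$ can be produced with at most
\begin{equation}\label{eq:guo}
C_{\nu'}\kappa'\big(d+\kappa'+\delta^{-1}+|\nabla U(0)|^2/\beta\big)^{\nu'}
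\end{equation}
first-order queries.

Let $C_2$ be a large constant. If $d$ is bounded or $\log S\le C_2\log^3d$, the theorem follows by applying \eqref{eq:guo} to $V$, without training. Otherwise set
\[
\sigma^{-2}=\min\big\{\kappa,\ \log S/(C_2\log^3d)\big\}.
\]

\paragraph{Training.}
Apply the minimum distance estimator to the set $\mathcal C$ of Lemma~\ref{lem:cover}, after adding $\cN(0,2\sigma^2I_d)$ noise to each sample. With probability at least $0.9$, its total variation error is at most three times that of the best member of $\mathcal C$, plus $C\sqrt{(1+\log|\mathcal C|)/S}$ \cite[Chapters 6--7]{DL}. For large $C_2$, the selected density is thus within $0.05$ of $\pi_{\sqrt2\sigma}$.

\paragraph{Generation.}
Draw $y$ from the selected density. If $|y|>d^2$, return $0$. Otherwise sample, with total variation error $0.01$, from the law with potential
\[
U(x)=V(x)+|x-y|^2/(4\sigma^2).
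\]
This is the conditional law of $X\sim\pi$ given $X+\sqrt2\sigma Z=y$. Since $\pi_{\sqrt2\sigma}(|y|>d^2)\le3d^{-3}$, the total error is at most $0.1$.

The potential $U$ is strongly convex with condition number at most $1+2\kappa\sigma^2\le C(1+\kappa\log^3d/\ell)$, and $|\nabla U(0)|\le d^4$. The bound on $Q$ follows from \eqref{eq:guo} with $\nu'=\nu/20$.
\end{proof}

\subsection{Proof of the Preliminary Results for the General Case}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $w(x)=2000Th\,(H(x)/\sqrt d-h)_+$ is even, convex and $\sqrt\kappa$-Lipschitz. Its Moreau envelope
\[
w_1(x)=\min_y\big\{w(y)+(\kappa-1)|x-y|^2/2\big\}
\]
has the same three properties and a $(\kappa-1)$-Lipschitz gradient. It satisfies $w-1\le w_1\le w$, and the minimum is attained within distance $2/\sqrt\kappa$ of $x$.

Let $W$ be the convolution of $w_1$ with a smooth even probability density supported in the ball of radius $1/\sqrt\kappa$. Then $W\ge0$ and $w-1\le W\le w+1$, so $W$ is admissible. It is also smooth and even, with $0\preceq\nabla^2W\preceq(\kappa-1)I_d$.

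A local query at $x$ is determined by the values of $w$ on the ball of radius $r=4/\sqrt\kappa$ around $x$. For $x=0$ these values vanish. In general, suppose that $w(y)>0$ at a point $y$ of this ball, and that $u_i$ attains the maximum in $H(y)$. Since every $|u_j|\le2\sqrt d$,
\[
\frac{|\ip{u_i}x|}{\sqrt d}\ge\max\Big\{h,\frac{H(x)}{\sqrt d}\Big\}-4r\ge\Big(1-\frac{4r}h\Big)\frac{H(x)}{\sqrt d}.
\]
As $4r/h\le\varepsilon$, the vectors named in the lemma determine $w$ on the ball.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\mathcal S$ be the set of scores $s=\nabla\log\pi_\sigma$ of targets satisfying Assumption~\ref{as:data}. Each satisfies $-\sigma^{-2}I_d\preceq\nabla s\preceq-I_d/2$. Since $V$ is minimized at $0$, we also have $|s(0)|\le\sqrt d/\sigma$, and $\pi_\sigma$ has second moment at most $2d$.

\paragraph{Derivatives of the score.}
Let $X$ have the law of the clean sample given the noisy value $y$. This law has Poincar\'e constant at most $\sigma^2$, and $s(y)=(\E X-y)/\sigma^2$. For $j\ge1$, define the Appell polynomial
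\[
P_j(x)=\nabla_v^j\big(e^{\ip vx}/\E e^{\ip vX}\big)\big|_{v=0},
\]
so that $\nabla_y^j\E X=\sigma^{-2j}\E[X\otimes P_j(X)]$. For a symmetric tensor $A$, the derivatives of $\ip A{P_j}$ of orders $0,\dots,j-1$ have mean zero, and its derivative of order $j$ is $j!A$. Applying the Poincar\'e inequality $j$ times gives $\|\ip A{P_j(X)}\|_2\le\sigma^jj!\,|A|$. Each coordinate of $X$ has variance at most $\sigma^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:deriv}
|\nabla^js(y)|\le2\sqrt d\,j!\,\sigma^{-j-1},\qquad j\ge1 .
\end{equation}

\paragraph{Covering the scores under a known law.}
Let $\eta=d^{-12}$. For fixed $s_0,s_1,\dots\in\mathcal S$ and independent $\xi_i\sim\gamma$, consider
\begin{equation}\label{eq:ula}
Y_0=0,\qquad Y_{i+1}=Y_i+\eta s_i(Y_i)+\sqrt{2\eta}\,\xi_{i+1},\qquad i<d^{13}.
\end{equation}
Each map $y\mapsto y+\eta s_i(y)$ is $(1-\eta/2)$-Lipschitz. Hence $Y_i$ is a $2$-Lipschitz function of at most $d^{14}$ standard normal variables, and $\|Y_i\|_2\le d^C$.

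Let $J=\lceil10\log d\rceil$ and $N=\lceil16J^2/\sigma^2\rceil$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $N$ in these normal variables. For a smooth tensor-valued function $\phi$ with bounded gradient, the Hermite expansion gives
\begin{equation}\label{eq:hermite}
\|\phi(Y_i)\|_2\le\|\Pi\phi(Y_i)\|_2+2N^{-1/2}\|\nabla\phi(Y_i)\|_2 .
\end{equation}

To each $s\in\mathcal S$, associate the vector of Hermite coefficients of $\Pi\nabla^js(Y_i)$ for $0\le j<J$. It has at most $\exp(C\sigma^{-2}\log^3d)$ entries. By \eqref{eq:deriv}, its norm is at most $\exp(C\log^2d)$. Partition $\mathcal S$ into cells by placing these vectors in a grid of cubes of diameter $d^{-3}/4$. The logarithm of the number of cells is at most $\exp(C\sigma^{-2}\log^3d)$.

If $s$ and $s'$ lie in the same cell, then $J$ applications of \eqref{eq:hermite}, followed by \eqref{eq:deriv}, give
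\begin{equation}\label{eq:cell}
\|s(Y_i)-s'(Y_i)\|_2\le\frac{d^{-3}}2+\Big(\frac\sigma{2J}\Big)^J\,4\sqrt d\,J!\,\sigma^{-J-1}\le d^{-3}.
\end{equation}

\paragraph{Covering the laws.}
Build a tree of depth $d^{13}$ as follows. Given $s_0,\dots,s_{i-1}$, form the partition associated with $Y_i$, and let $s_i$ range over one fixed representative of each cell. Let $\mathcal C$ consist of the laws of $Y_{d^{13}}+\sigma Z$ at the leaves, with $Z\sim\gamma$ independent. Its size satisfies the stated bound.

For a target with score $s$, follow at each level the cell containing $s$. By \eqref{eq:cell} and contraction, the resulting chain stays within $2d^{-3}$ in $L^2$ of the chain \eqref{eq:ula} driven by $s$ itself. By \cite[Theorem 1]{DK}, the final law of the latter is within
\[
(1-\eta/2)^{d^{13}}\sqrt{2d}+C\sigma^{-2}\sqrt{\eta d}\le d^{-3}
\]
of $\pi_\sigma$ in $W_2$. Adding $\sigma Z$ turns the total error $3d^{-3}$ in $W_2$ into an error of at most $3d^{-3}/\sigma\le3d^{-2}$ in total variation.
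\end{proof}

\section{Table of Constants}

\begin{table}[h]
\centering\small
\caption{Parameters in the proofs of the lower bounds.}
\begin{tabular}{lll}
\toprule
Constant & Expression & Role\\
\midrule
$h$ & $\sqrt{C_1\log(Sd)}$ & typical distance of a facet from the origin\\
$T$ & at most $2^{-14}d/h^4$ & expected number of slabs violated at radius $\sqrt d$\\
$n$ & $T/(2\overline\Phi(h))$ & number of slabs, or its mean\\
$t$ & $h+1/h$ & bound on $H(\widehat\theta)$ for a successful output\\
$b,\ b'$ & $t+4\sqrt{\log h},\ \ t+8\sqrt{\log h}$ & sizes of the two Gaussian shifts\\
$L$ & $h^{-8}e^{b'^2/2}$ & scale of the stopping level\\
$R$ & $n/L$ & order of the number of slabs that must be learned\\
$k$ & $R/h^5$ & information needed about each of them\\
$\omega$ & $1/(6kh^2)$ & variance of the perturbation of a shift\\
$\varepsilon$ & $1/(Th^2)$ & relative depth seen by a local query\\
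\bottomrule
\end{tabular}
\end{table}

\end{document}
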